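\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\re}{\varrho_e}
\newcommand{\rT}{\varrho_T}
\newcommand{\pn}{\varPi_n}
\newcommand{\id}{{\mathcal I}}
\newcommand{\st}{\mathfrak{str}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\pf}{\noindent{\bf Proof: }}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Certifying the Natural Alignment of\\ Correlated Bernoulli Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For correlated Bernoulli graphs with arbitrary unknown parameters, we construct a finite-sample confidence set for the natural alignment by rematching the graphs after deleting a small random fraction of their edges. If exact graph matching is used and the thinned graphs are matchable with high probability, then with high probability the set contains only the natural alignment. No assumption on density or heterogeneity is needed. For Erd\H{o}s--R\'enyi graphs of density bounded away from one, this attains the information-theoretic threshold.

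We also verify a proposed alignment in polynomial time by checking it at random vertices, with an error guarantee that holds for all parameters. Any fixed fraction of the $n$ vertices suffices under the hypothesis above. For dense models whose edge correlation is at least $C/\sqrt n$ above their matchability threshold, $O(\sqrt n)$ vertices suffice. For dense i.i.d.\ parameters with total correlation $\rT\ge C\sqrt{\log n/n}$, the number is $O(1+\sqrt{\log n}/(\rT^2\sqrt n))$. A low-degree lower bound gives evidence that all three exponents are optimal.
\end{abstract}

\section{Overview}

Let $G$ and $H$ be graphs on $[n]=\{1,\dots,n\}$, where $n\ge4$, and let $\pn$ be the set of bijections of $[n]$. For $\phi\in\pn$, write $d(G,H,\phi)$ for the number of vertex pairs $e$ whose adjacency in $G$ differs from that of $\phi(e)$ in $H$. A \emph{graph matching solution} is a minimizer of $d(G,H,\cdot)$. With $\bar d$ denoting the average of $d(G,H,\cdot)$ over $\pn$, the \emph{alignment strength} of $\phi$ is
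\[
\st(G,H,\phi):=1-d(G,H,\phi)/\bar d .
\]

Fishkind, Meng, Sun, Priebe and Lyzinski \cite{source} proved that, for dense correlated Bernoulli graphs, the strength of the natural alignment estimates a parameter $\rT$ called the total correlation. They called for an account of matchability that covers all choices of the parameters. A sequel \cite{phantom} isolates the difficulty in practice. The parameters are unknown, and optimizing over $n!$ bijections produces \emph{phantom} strength even between unrelated graphs. How, then, can one tell that a computed match is the true one? The Phantom Alignment Strength Conjecture of \cite{phantom} proposes a cutoff for i.i.d.\ parameters, and the same paper reports that its claims can fail under block structure.

We answer this question for arbitrary parameters. The principle is that phantom strength cannot be reproduced: a match that survives the deletion of a few percent of the edges owes very little to noise, however many bijections were searched.

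Section \ref{S:model} describes the model. In Section \ref{S:valid} we turn the principle into a confidence set for the natural alignment (Theorem \ref{thm:valid}). It is valid for every $n$, every choice of parameters and every matching algorithm.

Section \ref{S:match} contains our main result, Theorem \ref{thm:main}. With exact graph matching, the confidence set shrinks to the natural alignment in every model that stays matchable after slight thinning. For the families simulated in \cite{source}, taken without seeds, the truth can therefore be certified as soon as it can be recovered, at $n\rT^2=(4+o(1))\log n$. Theorem \ref{thm:radius} treats partial recovery when the degrees are comparable and grow faster than $\log n$.

Exact graph matching is expensive, so Section \ref{S:runtime} considers polynomial-time verifiers that may look up the true partners of a few random vertices. We give one for all models that stay matchable after thinning, one for dense models, and one for dense i.i.d.\ parameters. In the last case the number of lookups is governed by $\rT$. We then prove a lower bound for low-degree polynomials that matches all three exponents. Section \ref{S:discussion} discusses earlier work and the limits of these results.

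\section{Random graph setting: correlated Bernoulli graphs and thinning}\label{S:model}

The parameters are numbers $p_e\in[0,1]$, one for each vertex pair $e$, and an edge correlation $\re\in[0,1]$. Let $A_e$ and $B_e$ indicate adjacency in $G$ and $H$. The \emph{sites} $X_e:=(A_e,B_e)$ are independent, with
\[
\e A_e=\e B_e=p_e,\qquad \e A_eB_e=p_e^2+\re\,p_e(1-p_e).
\]
The natural alignment is the identity $\id$. The observer sees $H$ under an unknown relabeling, which we undo in the analysis. The pair is \emph{matchable} if $\id$ is the only graph matching solution. Let $\dist(\phi,\psi)$ be the number of vertices at which $\phi$ and $\psi$ differ, so that $|\phi|:=\dist(\phi,\id)$ counts the errors of $\phi$. At most $n^j$ bijections lie within distance $j$ of a given one.

An error bound that holds for all parameters also holds for random parameters with any joint law. In an \emph{i.i.d.\ family}, the $p_e$ are drawn independently from a distribution with mean $\mu\in(0,1)$ and variance $\sigma^2$. The pair is then correlated Erd\H{o}s--R\'enyi, with density $\mu$ and with correlation $\rT$ given by
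\[
1-\rT=(1-\re)\Big(1-\frac{\sigma^2}{\mu(1-\mu)}\Big);
\]
see \cite[Theorem 2]{phantom}.

Fix $\delta\in(0,\frac12]$. A \emph{thinned pair} is obtained by deleting each edge of $G$ and each edge of $H$ independently with probability $\delta$. The observer can do this without knowing the parameters or the alignment.

Let $M_\phi:=\{(e,\phi(e)):A_e=B_{\phi(e)}=1\}$ be the set of edge pairs matched by $\phi$. The \emph{lead} of $\phi$ over $\psi$ is
\[
z(\phi,\psi):=\sqrt{|M_\phi\setminus M_\psi|}-\sqrt{|M_\psi\setminus M_\phi|}.
\]
Since $d(G,H,\psi)-d(G,H,\phi)=2(|M_\phi|-|M_\psi|)$, the lead is positive exactly when $\phi$ has fewer disagreements than $\psi$.

\begin{lemma}\label{lem:tail}
Fix $\phi\in\pn$. Let $N=\sum_{e:\phi(e)\ne e}Y_e$, where $Y_e\in\{0,1\}$ depends only on the sites at $e$ and $\phi(e)$, and let $\lambda=\e N$. For $s\ge0$, each of the events $\sqrt N\ge\sqrt\lambda+s$ and $\sqrt N\le\sqrt\lambda-s$ has probability at most $e^{-s^2/3}$.
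\end{lemma}

\pf Properly color each cycle of $e\mapsto\phi(e)$ with three colors. Terms of one color are independent, so H\"older's inequality gives $\e e^{uN}\le\exp(\lambda(e^{3u}-1)/3)$ for all real $u$. The Chernoff exponent at $x$ is thus at least $\frac13(x\log\frac x\lambda-x+\lambda)\ge\frac13(\sqrt x-\sqrt\lambda)^2$. \qed

\begin{lemma}\label{lem:fixed}
For fixed $\phi\in\pn$ and $t\ge0$, we have $\e\,d(G,H,\id)\le\e\,d(G,H,\phi)$ and $\p[z(\phi,\id)\ge t]\le2e^{-t^2/12}$.
\end{lemma}

\pf The bijection $\phi$ permutes the pairs that it moves. Summing over these pairs and using Cauchy--Schwarz,
\[
\e|M_\phi\setminus M_\id|=\sum p_ep_{\phi(e)}\le\sum p_e^2\le\e|M_\id\setminus M_\phi|.
\]
This proves the first claim. For the second, apply Lemma \ref{lem:tail} to both counts with $s=t/2$. \qed

\section{A reproducible match has little phantom strength}\label{S:valid}

A union bound extends Lemma \ref{lem:fixed} to bijections chosen from the data, at the cost of a lead of order $\sqrt{|\phi|\log n}$. In this section we replace the unknown $|\phi|$ by an observed number, which may well be zero. The tool is a consequence of Shearer's entropy inequality \cite{shearer}. Put $a:=\delta^2$ and $X:=(X_e)_e$.

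\begin{lemma}\label{lem:small}
Let $\cE$ be an event determined by the thinned pair and by independent auxiliary randomness. Let $\cB$ be a set of outcomes such that $\p[\cE\mid X=x]\ge1-a/2$ for all $x\in\cB$. Then $\p[X\in\cB]\le4\,\p[\cE]^{1+a/2}$.
\end{lemma}

\pf Let $P$ be the law of $X$, assume $P(\cB)>0$, and let $\nu$ be $P$ conditioned on $\cB$. Order the sites. By the chain rule,
\[
\log\frac1{P(\cB)}=D(\nu\|P)=\sum_eD_e,
\]
where $D_e$ is the expected relative entropy of $X_e$ under $\nu$, given all earlier sites, with respect to its law under $P$. Because $P$ is a product measure, convexity shows that conditioning on fewer earlier sites cannot increase this quantity. Hence the marginals on any set $S$ of sites satisfy $D(\nu_S\|P_S)\le\sum_{e\in S}D_e$.

Toss both deletion coins at every site, whether or not edges are present. Let $S$ be the set of sites at which at least one coin says ``keep.'' Each site lies in $S$ with probability $1-a$, and the thinned pair is a function of the coins and $X_S$. The probability of $\cE$ is at least $1-a/2$ when $X\sim\nu$. The data processing inequality therefore gives
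\[
(1-a)\log\frac1{P(\cB)}\ \ge\ \e_S\,D(\nu_S\|P_S)\ \ge\ \Big(1-\frac a2\Big)\log\frac1{\p[\cE]}-\log2 .
\]
The result follows because $(1-a/2)/(1-a)\ge1+a/2$ and $a\le\frac14$. \qed

\medskip
Fix an error level $\alpha\in(0,\frac12)$ and set
\[
m:=\Big\lceil\frac2{\delta^2}\log\frac3\alpha\Big\rceil,\qquad
R_j:=\frac{24(2n)^j}{\alpha},\qquad
t_j:=\frac6\delta\sqrt{\log R_j}\quad(j\ge0).
\]
Neither $m$ nor $t_0$ depends on $n$. Let $\cA$ be any map, possibly randomized, from graph pairs to $\pn$. It could be exact graph matching or a heuristic such as SGM \cite{sgm}. The procedure has three steps.
\begin{enumerate}
\item Choose a match $\hat\phi$ in any way, for instance $\hat\phi=\cA(G,H)$.
\item Using fresh randomness, run $\cA$ on $m$ independently thinned copies of the pair. Let $k$ be the largest distance between $\hat\phi$ and one of the outputs.
\item Report $\cC:=\{\psi\in\pn:z(\hat\phi,\psi)\le t_k\}$.
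\end{enumerate}

\begin{theorem}\label{thm:valid}
For all $n$, all parameters, and every choice of $\cA$ and $\hat\phi$, it holds that $\p[\id\in\cC]\ge1-\alpha$.
\end{theorem}

\pf Let $\cE_{\phi,j}$ be the event that $\cA$, run on one thinned pair, returns a bijection within distance $j$ of $\phi$. Put
\[
w_j(\phi):=\p[\cE_{\phi,j}],\qquad
\cB_{\phi,j}:=\{x:\p[\cE_{\phi,j}\mid X=x]\ge1-a/2\}.
\]
Then $\sum_\phi w_j(\phi)\le n^j$. Call $\phi$ \emph{$j$-heavy} if $w_j(\phi)>R_j^{-2/a}$, and \emph{$j$-light} otherwise. This classification is not random. Let $\alpha_j:=4n^j/R_j=2^{-j}\alpha/6$.

By Lemma \ref{lem:small}, the probability that $X\in\cB_{\phi,j}$ for some $j$-light $\phi$ is at most
\[
\sum_{\phi\ j\text{-light}}4w_j(\phi)^{1+a/2}\le4n^j/R_j=\alpha_j .
\]
There are at most $n^jR_j^{2/a}$ bijections that are $j$-heavy. By Lemma \ref{lem:fixed}, the probability that one of them has $z(\phi,\id)\ge t_j$ is at most $n^jR_j^{2/a}\cdot2R_j^{-3/a}\le\alpha_j$. Summing over $j$, we find that with probability at least $1-2\alpha/3$,
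\begin{equation}\label{eq:good}
X\in\cB_{\phi,j}\ \Longrightarrow\ z(\phi,\id)<t_j\qquad\text{for all $\phi$ and $j$.}
\end{equation}

Let $j^*\le n$ be the least $j$ with $X\in\cB_{\hat\phi,j}$. Given $X$ and $\hat\phi$, each of the $m$ runs lands within distance $j^*-1$ of $\hat\phi$ with probability less than $1-a/2$. Thus $\p[k<j^*]\le e^{-am/2}\le\alpha/3$. When $k\ge j^*$ and \eqref{eq:good} holds, we have $z(\hat\phi,\id)<t_{j^*}\le t_k$. \qed

\begin{corollary}\label{cor:phantom}
In the same generality, with probability at least $1-\alpha$, either $\bar d=0$ or
\[
\st(G,H,\hat\phi)-\st(G,H,\id)\le4t_k\sqrt{|M_{\hat\phi}|}\big/\bar d .
\]
\end{corollary}

\pf If $z(\hat\phi,\id)\le0$ there is nothing to prove. Otherwise $|M_{\hat\phi}|-|M_\id|\le2z(\hat\phi,\id)|M_{\hat\phi}|^{1/2}$, and Theorem \ref{thm:valid} applies. \qed

\medskip
The right side is observable, and it takes polynomial time to compute if $\cA$ does, by the formula for $\bar d$ in \cite{source}. For densities bounded away from $0$ and $1$, it is $O(\sqrt{1+k\log n}/n)$. So the phantom strength of any algorithm is controlled by the number of vertices that it fails to reproduce.

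\section{Matchability and certification}\label{S:match}

Throughout this section, $\cA$ is exact graph matching with arbitrary tie-breaking, and $\hat\phi=\cA(G,H)$. If $\cC=\{\hat\phi\}$, we say that the match is \emph{certified}. By Theorem \ref{thm:valid}, a wrong match is certified with probability at most $\alpha$. It remains to see when the true match is certified.

\begin{lemma}\label{lem:upset}
For each $t\ge0$ there is $c=c(t,\delta)>0$ with the following property. If fixed graphs and bijections satisfy $z(\phi,\psi)\le t$, then, with probability at least $c$, $\psi$ has no more disagreements than $\phi$ in the thinned pair.
\end{lemma}

\pf Let $V=|M_\phi\triangle M_\psi|$. After thinning, $|M_\phi|-|M_\psi|$ becomes
\[
Y=\sum_{(e,f)\in M_\phi\triangle M_\psi}\pm\,\xi_e\xi'_f ,
\]
where $\xi_e$ and $\xi'_f$ are the retention indicators in $G$ and $H$. We have $\e Y\le t\sqrt{2V}$. The products $(\xi_e-\e\xi_e)(\xi'_f-\e\xi'_f)$ are orthogonal to each other and to all linear terms, so $\Var Y\ge\delta^2(1-\delta)^2V$.

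Each term shares a variable with at most two others. For a sum of $V$ bounded terms with a dependency graph of bounded degree, the Kolmogorov distance from the normal law of the same mean and variance is $O(V^{1/2}(\Var Y)^{-3/4})$ \cite{baldi}. Hence $\p[Y\le0]$ is bounded below once $V\ge V_0(t,\delta)$. If $V<V_0$, then with probability at least $\delta^{V_0}$ all the $\xi_e$ involved vanish, and $Y=0$. \qed

\medskip
We can now prove our main result.

\begin{theorem}\label{thm:main}
There is a constant $C=C(\alpha,\delta)$ such that, for all $n$ and all parameters,
\[
1-C\,\p[\text{the thinned pair is not matchable}]\ \le\ \p[\cC=\{\id\}]\ \le\ \p[G,H\text{ are matchable}].
\]
\end{theorem}

\pf Let $\epsilon$ be the probability that the thinned pair is not matchable. Let $\cE$ be the event that $z(\id,\psi)\le t_0$ for some $\psi\ne\id$. Conditioning on $X$ and applying Lemma \ref{lem:upset} to one such $\psi$ gives $c(t_0,\delta)\,\p[\cE]\le\epsilon$.

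Outside $\cE$ we have $\hat\phi=\id$. With probability at least $1-m\epsilon$, all $m$ thinned copies are matchable. When both things happen, $k=0$ and $\cC=\{\id\}$. This proves the first inequality with $C=m+1/c(t_0,\delta)$.

Conversely, $\cC$ always contains $\hat\phi$. If $\cC=\{\id\}$, then $\hat\phi=\id$ and $\id$ has a positive lead over every other bijection. \qed

\medskip
The proofs so far apply unchanged to seeded graph matching, in which $\pn$ is replaced by the bijections that fix the seeds.

Some hypothesis beyond bare matchability is needed by every method that sees only the graphs. Let $F$ be an asymmetric graph in which the neighborhoods of vertices $1$ and $2$ differ only at vertex $3$. The model with $G=H=F$ is surely matchable. Now change $p_{\{1,3\}}$ and $p_{\{2,3\}}$ to $\frac12$, take $\re=0$, and let the true alignment exchange $1$ and $2$. The observed pair is again $(F,F)$ with probability $\frac1{16}$. So a method of level $\alpha$ certifies the identity on $(F,F)$ with probability at most $16\alpha$.

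In the i.i.d.\ families, thinning costs nothing to first order. Write $p_{ij}=\p[A_e=i,B_e=j]$ for $i,j\in\{0,1\}$, and
\[
J:=n\big(\sqrt{p_{00}p_{11}}-p_{01}\big)^2 .
\]
Wu, Xu and Yu \cite[Theorem 4]{wxy} proved that graph matching recovers a uniformly random true alignment with probability tending to one if $J\ge(1+\epsilon)\log n$. (The solution is then unique with probability tending to one, because tied solutions are equally likely to be true.) If $J\le(1-\epsilon)\log n$, every estimator fails with probability tending to one. For fixed $\mu$, the boundary is $n\rT^2=(4+o(1))\log n$.

\begin{corollary}\label{cor:iid}
Fix $\epsilon,\eta>0$. Consider i.i.d.\ families with $\mu\le1-\eta$ and $J\ge(1+\epsilon)\log n$. If $\delta$ is small enough in terms of $\epsilon$ and $\eta$, then $\p[\cC=\{\id\}]\to1$.
\end{corollary}

\pf We have
\[
\sqrt{p_{00}p_{11}}-p_{01}=\frac{\operatorname{Cov}(A_e,B_e)}{\sqrt{p_{00}p_{11}}+p_{01}} .
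\]
Thinning multiplies the numerator by $(1-\delta)^2$. It does not raise $p_{11}$, it raises $p_{00}$ by at most $2\delta$, and it raises $p_{01}$ by at most $\delta p_{11}$. Since $p_{00}\ge\eta^2$, the denominator grows by a factor of at most $1+O(\delta/\eta^2)$. The thinned pair is thus an Erd\H{o}s--R\'enyi pair with $J\ge(1+\epsilon/2)\log n$. Average Theorem \ref{thm:main} over the parameters. \qed

\medskip
We next allow some vertices to be mismatched. Call the parameters \emph{$(\eta,\ell)$-regular} if, for every vertex $i$,
\[
\eta\ell\le\sum_{e\ni i}p_e(1-p_e)\qquad\text{and}\qquad\sum_{e\ni i}p_e\le\ell .
\]
By the \emph{$\Delta$-weakened pair} we mean a pair $(G,H_0)$ with the same $p_e$ and with edge correlation $\re-\Delta$. This correlation may be negative, provided the joint law exists. Put $L(\psi):=d(G,H,\psi)-d(G,H,\id)$, and define $L_0$ in the same way from $H_0$.

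\begin{lemma}\label{lem:boost}
Fix $\eta$. Suppose the parameters are $(\eta,\ell)$-regular and $\Delta\ell/\log n\to\infty$. The two pairs can be coupled so that, with probability tending to one, all $\psi\in\pn$ satisfy
\[
\tfrac13\eta\Delta\ell\,|\psi|\le L(\psi)-L_0(\psi)\le4\Delta\ell\,|\psi| .
\]
\end{lemma}

\pf Obtain $H$ from $H_0$ by copying the value of $G$ at each site independently with probability $\Delta/(1-\re+\Delta)$. This gives edge correlation $\re$. Then $L(\psi)-L_0(\psi)=2N$, where $N$ counts the pairs $e$ such that $H$ and $H_0$ differ at $\psi(e)$ and $A_e\ne A_{\psi(e)}$. Its mean is
\[
\lambda=\Delta\sum_{e:\psi(e)\ne e}p_e(1-p_e).
\]
Of the pairs containing a moved vertex, at most one is fixed. So $\frac13\eta\Delta\ell|\psi|\le\lambda\le\Delta\ell|\psi|$ for large $n$. By Lemma \ref{lem:tail}, with the copying coins included in the sites, $N\in[\lambda/2,2\lambda]$ except with probability $2e^{-\lambda/40}$. A union bound over the at most $n^j$ bijections with $|\psi|=j$ finishes the proof. \qed

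\begin{theorem}\label{thm:radius}
Fix $\epsilon,\eta>0$. Let the parameters be $(\eta,\ell)$-regular with $\ell/\log n\to\infty$, and let $\Delta=\epsilon\sqrt{\log n/\ell}$. Suppose that, with probability tending to one, every graph matching solution has at most $k_0=k_0(n)$ errors, both for the thinned pair and for the $\Delta$-weakened pair. Then, with probability tending to one, every member of $\cC$ has at most $Ck_0$ errors, where $C=C(\alpha,\delta,\epsilon,\eta)$.
\end{theorem}

\pf We may take $k_0$ to be an integer. Let $\phi_0$ be a solution for the weakened pair. We have $L_0(\psi)\ge L_0(\phi_0)$ and $L(\phi_0)\ge L(\hat\phi)$, so Lemma \ref{lem:boost} gives
\[
L(\psi)-L(\hat\phi)\ge\Delta\ell\,\big(\tfrac13\eta|\psi|-4k_0\big)\qquad\text{for all }\psi .
\]
Taking $\psi=\hat\phi$ shows that $|\hat\phi|\le12k_0/\eta$. Hence $k\le13k_0/\eta$ and $t_k^2=O(1+k_0\log n)$.

Now let $j=|\psi|\ge\max(1,24k_0/\eta)$. Then $|M_{\hat\phi}|-|M_\psi|\ge\eta\Delta\ell j/12$ and $\dist(\hat\phi,\psi)\le3j/2$. With probability tending to one, all degrees in $G$ are at most $2\ell$, so both set differences in the definition of the lead have size at most $3\ell j$. It follows that $z(\hat\phi,\psi)\ge\eta\epsilon\sqrt{j\log n}/42$. Thus $\psi\in\cC$ forces $j=O(k_0)+o(1)$. \qed

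\section{Verification runtime and total correlation $\rT$}\label{S:runtime}

A \emph{verifier with $h$ audits} receives the two graphs and a candidate bijection $\phi$. It draws $h$ independent uniformly random vertices, learns their true partners, and then accepts or rejects. The audits can be thought of as seeds that were withheld from whoever produced $\phi$.

The verifier has \emph{level $\alpha$} if the probability that the candidate is wrong and is accepted is at most $\alpha$. This must hold for all parameters, all true alignments, and all rules for choosing $\phi$ that do not see the verifier's randomness. A single mismatched pair of vertices makes a candidate wrong.

Each of our verifiers rejects as soon as an audit reveals an error. If
\begin{equation}\label{eq:audit}
hr\ge n\log(2/\alpha),
\end{equation}
then a candidate with more than $r$ errors passes the audits with probability at most $\alpha/2$. The graphs must be used to exclude the case $1\le|\phi|\le r$.

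\begin{theorem}\label{thm:ver1}
Fix $\gamma>0$. There is a polynomial-time verifier of level $\alpha$ with $\lceil\gamma n\rceil$ audits which, for all parameters, accepts $\id$ with probability at least
\[
1-C(\alpha,\delta)\,\p[\text{the thinned pair is not matchable}].
\]
The degree of the polynomial depends on $\gamma$ and $\alpha$.
\end{theorem}

\pf Let $r=\lceil\gamma^{-1}\log(2/\alpha)\rceil$, and define $m$ and $t_0$ at level $\alpha/2$. Check by enumeration that $z(\phi,\psi)>t_0$ whenever $1\le\dist(\phi,\psi)\le r$. Check also that, on each of $m$ thinned copies, $\phi$ is strictly better than every other bijection within distance $2r$ of it. This takes time $n^{2r+O(1)}$, and the acceptance bound follows as in Theorem \ref{thm:main}.

For the level, apply Theorem \ref{thm:valid} with $\hat\phi=\phi$ and with $\cA$ minimizing disagreements over $\{\psi:|\psi|\le r\}$. This map uses the true alignment, which that theorem permits. If $1\le|\phi|\le r$ and the checks succeed, then $k=0$ and $\id\notin\cC$. That event has probability at most $\alpha/2$. \qed

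\medskip
For dense graphs, thinning can be replaced by a margin. For $R\ge2$ define
\[
Z^R_\phi:=\min_{1\le\dist(\psi,\phi)\le R}\ \frac{d(G,H,\psi)-d(G,H,\phi)}{\sqrt n\,\dist(\psi,\phi)} .
\]

\begin{lemma}\label{lem:margin}
For any independent sites, $\Var Z^R_\phi\le16$. For all correlated Bernoulli parameters and all integers $r,q\ge1$,
\[
\p\big[Z^{2r}_\phi>5+9q\text{ for some $\phi$ with }1\le|\phi|\le r\big]\le2^{-q}.
\]
\end{lemma}

\pf Write $Z=Z_\phi^R$. If $\dist(\psi,\phi)=j\ge2$, the numerator above depends on at most $2jn$ sites, and each changes it by at most $4$. So each site changes the ratio by at most $1$, and the squares of these changes sum to at most $16$.

Let a superscript $(e)$ denote resampling of the site at $e$. Comparison with the minimizing $\psi$ shows that $Z^{(e)}-Z\le1$ and $\sum_e(Z^{(e)}-Z)_+^2\le16$. The Efron--Stein inequality \cite{blm} states that $\Var F\le\sum_e\e(F^{(e)}-F)_+^2$. It gives $\Var Z\le16$, and the same bound for each single ratio. Applied to $F=(Z-u)_+$, it gives
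\[
\Var F\le16\,\p[Z>u-1].
\]

Now let $R=2r$ and $1\le|\phi|\le r$. The ratio for $\psi=\id$ has nonpositive mean by Lemma \ref{lem:fixed}. Chebyshev's inequality then gives $\p[Z>u]\le\frac12$ for $u\ge6$. For such $u$, Cauchy--Schwarz yields $\e F^2\le2\Var F$, and so
\[
\p[Z>u+8]\le\e F^2/64\le\tfrac12\,\p[Z>u-1].
\]
Iterating, $\p[Z_\phi^{2r}>5+9q]\le2^{-q}\,\p[Z_\phi^{2r}>0]$. Any two of the bijections in question are within distance $2r$ of each other, so the events $Z_\phi^{2r}>0$ are disjoint. Sum over $\phi$. \qed

\medskip
Regard $A$ and $B$ as adjacency matrices. Given the candidate $\phi$, define for distinct vertices $i,i'$ a vector $u_{ii'}\in\mathbb R^n$ and a weight $c_{ii'}$ by
\[
u_{ii'}(v):=A_{iv}\big(B_{\phi(i)\phi(v)}-B_{\phi(i')\phi(v)}\big),\qquad c_{ii'}:=\sum_vu_{ii'}(v).
\]
Let $\sigma\in\pn$ move a set $K$ of $j$ vertices. The two expressions compared below agree except for terms with both endpoints in $K$, so
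\begin{equation}\label{eq:linear}
\Big|d(G,H,\phi\circ\sigma)-d(G,H,\phi)-2\sum_{i\in K}c_{i\sigma(i)}\Big|\le3j^2 .
\end{equation}

\begin{theorem}\label{thm:ver2}
There is a verifier of level $\alpha$, with $\lceil\sqrt n\log(2/\alpha)\rceil$ audits and runtime $O(n^{7/2})$, which has the following property. For each $\eta>0$ there is $C=C(\alpha,\eta)$ such that, for large $n$, if the parameters are $(\eta,n)$-regular and the $(C/\sqrt n)$-weakened pair is matchable with probability at least $\alpha$, then with probability at least $1-\alpha$ the pair $G,H$ is matchable and $\id$ is accepted.
\end{theorem}

\pf Let $r=\lceil\sqrt n\rceil$ and $t=5+9\lceil\log_2(2/\alpha)\rceil$. Check that every directed cycle of length between $2$ and $2r$ has average weight greater than $3r+t\sqrt n/2$. Closed walks decompose into cycles, so $2r$ min-plus matrix products decide this. If the check succeeds, then $Z^{2r}_\phi>t$ by \eqref{eq:linear}. The level follows from Lemma \ref{lem:margin} and \eqref{eq:audit}.

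For the weakened pair, $Z^n_\id$ has variance at most $16$ and is positive with probability at least $\alpha$. Its mean is therefore at least $-4/\sqrt\alpha$, and it exceeds $-12/\sqrt\alpha$ with probability at least $1-\alpha/4$. By Lemma \ref{lem:boost}, with probability at least $1-\alpha$,
\[
L(\psi)\ge\Big(\frac{\eta C}3-\frac{12}{\sqrt\alpha}\Big)\sqrt n\,|\psi|\qquad\text{for all }\psi .
\]
For large $C$ the pair is then matchable, and \eqref{eq:linear} shows that the check succeeds. \qed

\medskip
In particular, for every $(\eta,n)$-regular choice of the $p_e$, the probability of matchability rises from $\alpha$ to $1-\alpha$ within a window of width $O(n^{-1/2})$ in $\re$.

In the i.i.d.\ families, stronger total correlation permits fewer audits.

\begin{theorem}\label{thm:ver3}
For every integer $h$ with $2\log(2/\alpha)\le h\le n$, there is a verifier of level $\alpha$ with $h$ audits and runtime $O(n^5)$, which has the following property. For each $\eta>0$ there is $C=C(\alpha,\eta)$ such that, in i.i.d.\ families with $\mu\in[\eta,1-\eta]$, it accepts $\id$ with probability tending to one whenever
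\[
\rT\ge C\sqrt{\frac{\log n}n}\qquad\text{and}\qquad h\ge\frac{C\sqrt{\log n}}{\rT^2\sqrt n}.
\]
\end{theorem}

\pf Let $r=n\log(2/\alpha)/h\le n/2$. Center the vectors by setting $\bar u_{ii'}=u_{ii'}-(c_{ii'}/n)\mathbf1$. Let $g$ be the least weight $c_{ii'}$, and let $\chi$ be the largest value of $|\langle\bar u_{i_1i_2},\bar u_{i_3i_4}\rangle|$ over four distinct vertices. The verifier checks that
\begin{equation}\label{eq:check}
g/2>\sqrt{3n+r\chi}+2\sqrt{n\log(n/\alpha)} .
\end{equation}

Suppose that $\phi$ moves a set $K$ of $j$ vertices, with $2\le j\le r$. Put $\sigma=\phi^{-1}$ and
\[
T:=\sum_{i\in K}\sum_{v\notin K}u_{i\sigma(i)}(v)=\sum_{i\in K}\sum_{v\notin K}A_{iv}\big(B_{\phi(i)v}-B_{iv}\big).
\]
For fixed $\phi$ we have $\e T\le0$, as in Lemma \ref{lem:fixed}. At most $jn$ sites affect $T$, each by at most $2$. The bounded differences inequality \cite{blm} gives
\[
\p\big[T>2j\sqrt{n\log(n/\alpha)}\big]\le(\alpha/n)^{2j}.
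\]
By a union bound, with probability at least $1-\alpha/2$ this event occurs for no $\phi$.

On the other hand, each arc $(i,\sigma(i))$ shares a vertex with at most two other arcs. Hence $\|\sum_{i\in K}\bar u_{i\sigma(i)}\|^2\le3jn+j^2\chi$. If \eqref{eq:check} holds, Cauchy--Schwarz gives
\[
T=\Big(1-\frac jn\Big)\sum_{i\in K}c_{i\sigma(i)}-\Big\langle\sum_{i\in K}\bar u_{i\sigma(i)},\mathbf1_K\Big\rangle
\ge j\Big(\frac g2-\sqrt{3n+r\chi}\Big)>2j\sqrt{n\log(n/\alpha)} .
\]
Together with \eqref{eq:audit}, this proves the level.

Now take an i.i.d.\ family and $\phi=\id$. Outside the columns indexed by the vertices involved, the coordinates of $u_{ii'}$ are independent with mean $\rT\mu(1-\mu)$, and vectors with disjoint index pairs are independent. By Hoeffding's inequality, with probability tending to one,
\[
g\ge\rT\mu(1-\mu)n-O(\sqrt{n\log n})\qquad\text{and}\qquad\chi=O(\sqrt{n\log n}).
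\]
Then $r\chi=O(\rT^2n^2/C)$, and \eqref{eq:check} holds for large $C$. \qed

\medskip
By Theorem \ref{thm:main}, a verifier with unlimited time needs no audits once the thinned pair is matchable. The next theorem indicates why a fast verifier does need them: heterogeneity can conceal a different true alignment from all low-degree statistics. Let $\mathsf Q_{n,\rho}$ be the law of the pair with $p_e\equiv\frac12$ and $\re=\rho$. The proof is in the Appendix.

\begin{theorem}\label{thm:low}
Fix $\epsilon\in(0,\frac14)$. Let $n$ be even and $n^{-1/2}\le\rho\le n^{-1/4-\epsilon}$. For large $n$ there is a mixture $\mathsf P_{n,\rho}$ of correlated Bernoulli distributions, with a random true alignment $\tau$, such that:
\begin{enumerate}
\item[(a)] $\tau$ moves each vertex with probability $\kappa=n^{1/2+\epsilon}\rho^2$, and it differs from the identity with probability tending to one;
\item[(b)] uniformly over polynomials $f$ of degree at most $n^{\epsilon/13}$ in the adjacency entries,
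\[
\big|\e_{\mathsf P}f-\e_{\mathsf Q}f\big|\le o(1)\sqrt{\Var_{\mathsf Q}f}\,.
\]
\end{enumerate}
\end{theorem}

Part (b) is the usual low-degree evidence \cite{kwb} that no efficient test distinguishes the two laws. A polynomial saving in any of our three audit counts would provide such a test.

\begin{corollary}\label{cor:low}
Fix $\epsilon\in(0,\frac14)$. Suppose that a polynomial-time verifier of level $\alpha$ accepts $\id$ with probability at least $1-\alpha-o(1)$ in one of the following settings:
\begin{enumerate}
\item[(i)] under $\mathsf Q_{n,\rho}$, for some $n^{-1/2}\le\rho\le n^{-1/4-\epsilon}$, using $h\le n^{-2\epsilon}/(\rho^2\sqrt n)$ audits;
\item[(ii)] in all models covered by Theorem \ref{thm:ver2} with $\eta=\frac15$, using $h\le n^{1/2-2\epsilon}$ audits;
\item[(iii)] whenever the thinned pair is matchable with probability tending to one, using $h\le n^{1-2\epsilon}$ audits.
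\end{enumerate}
Then, for some parameters allowed in Theorem \ref{thm:low}, a polynomial-time test distinguishes $\mathsf P$ from $\mathsf Q$ with advantage at least $1-2\alpha-o(1)$.
\end{corollary}

\pf Run the verifier on the identity candidate, and answer every audit as though the identity were true. Under $\mathsf P$, this run differs from a real run with probability at most $h\kappa$, and a real run accepts with probability at most $\alpha+o(1)$. In case (i), $h\kappa\to0$, which proves the claim. In case (ii), take $\rho=3\sqrt{\log n/n}$. The weakened pair is matchable by \cite{wxy}, and again $h\kappa\to0$.

In case (iii), take a test instance on a set $V_1$ of $b\asymp n^\epsilon$ vertices, with $\rho=b^{-1/3}$, using Theorem \ref{thm:low} with $\frac1{12}$ in place of $\epsilon$. On the remaining set $V_2$, add an independent sample from $\mathsf Q_{n-b,\rho}$, with no edges between the parts. The added pair can also be realized with $\re=0$ and i.i.d.\ parameters $(1\pm\sqrt\rho)/2$, so the padded version of $\mathsf P$ is still a mixture of correlated Bernoulli distributions. The audits miss $V_1$ with probability tending to one.

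It remains to show that the padded version of $\mathsf Q$ is matchable after thinning. Bijections that fix $V_2$ pointwise are handled by \cite{wxy}. Suppose $\psi$ moves $j\ge1$ vertices of $V_2$. The pairs inside $V_2$ contribute at least $c\rho jn$ to $|M_\id|-|M_\psi|$, except with probability $e^{-c\rho^2jn}$, by bounded differences. There are at most $n^{j+b}$ such $\psi$, and the pairs inside $V_1$ contribute at least $-b^2$. Since $\rho^2n\gg b\log n$ and $\rho n\gg b^2$, a union bound finishes the proof. \qed

\section{Discussion and future work}\label{S:discussion}

The sharp threshold for exact recovery of Erd\H{o}s--R\'enyi pairs is due to \cite{ck,wxy}. Conditions for recovery in heterogeneous models appear in \cite{ls,rs,dfw,vassaux}, and efficient recovery above Otter's threshold in \cite{mwxy}. The size of the optimal overlap of independent graphs is studied in \cite{dgh}. These theorems assume something about the parameters and conclude something about an estimator. They do not protect a user for whom the assumption fails. The closest earlier work on that problem is \cite{phantom}, whose procedure rests on a conjecture and on experiments. We know of no earlier certificate for graph matching that is valid for all parameters and succeeds down to the matchability threshold.

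Several of the ideas used here have a history elsewhere. Judging a discrete estimate by its recurrence under resampling is the basis of bootstrap support for phylogenies \cite{felsenstein} and of stability selection \cite{mb}. The link between reproducibility and generalization is developed in \cite{ilps,bun}. Lemma \ref{lem:margin} is in the spirit of rank verification \cite{hf}, where a winner is compared with its closest rival without a correction for multiplicity. The coherence bound in Theorem \ref{thm:ver3} and the barrier in Theorem \ref{thm:low} parallel what is known about certifying restricted isometries \cite{dkwb}.

Our criterion for matchability is read from the observed graphs. It is not the closed-form function of the parameters that \cite{source} hoped for. The constants have not been optimized and are conservative at practical sizes. Theorem \ref{thm:low} rules out low-degree tests only, so the optimality of the audit counts is conditional on that heuristic, and it concerns audits at random vertices. It would be interesting to know whether adaptively chosen audits can do better, and whether a form of Theorem \ref{thm:radius} holds without regularity.

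\section*{Appendix}

This appendix proves Theorem \ref{thm:low}. Adjacencies are encoded by signs $a_e=2A_e-1$ and $b_e=2B_e-1$, in the labeling seen by the observer. Put $\theta=\rho/\kappa$. The hypotheses give
\begin{equation}\label{eq:scales}
n^{-1/2}\le\kappa\le n^{-\epsilon},\qquad \rho\le\theta\le n^{-\epsilon},\qquad \kappa\theta^2=n^{-1/2-\epsilon}.
\end{equation}

\noindent{\bf Section A: the distribution.}
Draw a uniformly random perfect matching $\mathcal M$ of $[n]$, and write $i'$ for the partner of $i$. Make each pair of $\mathcal M$ \emph{active} independently with probability $\kappa$, and let $\tau$ exchange the two vertices of each active pair. Part (a) is immediate.

Partition $[n]$ into \emph{cells}, namely the active pairs and the remaining single vertices. A \emph{block} is the set of all vertex pairs joining two given cells, or the one pair inside an active cell. Blocks have size $1$, $2$ or $4$, and each is invariant under $\tau$.

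For each block, draw independent uniform signs $\xi_0,\dots,\xi_3$. On a block of size $1$ or $2$, set $x_e=\sqrt\rho\,\xi_0$. Index the pairs of a block of size $4$ by $(s,t)\in\{\pm1\}^2$, according to the vertex used in each cell, and set
\[
x_{(s,t)}=\sqrt\rho\,\xi_0+\sqrt{\theta/2}\,(s\xi_1+t\xi_2)+\sqrt\theta\,st\,\xi_3 .
\]
In such a block, $\tau$ changes both indices, and
\begin{equation}\label{eq:cov}
\e\,x_ex_f=\begin{cases}\rho-\theta&\text{if $e,f$ differ in one index,}\\ \rho&\text{if $e,f$ differ in both indices.}\end{cases}
\end{equation}

Given $\tau$ and $x$, let all the signs $a_e,b_e$ be independent, with means $x_e$ and $x_{\tau(e)}$ respectively. Since $|x_e|\le4\sqrt\theta<1$ for large $n$, this is a correlated Bernoulli pair with $p_e=(1+x_e)/2$, $\re=0$ and true alignment $\tau$. The resulting mixture is $\mathsf P$. Given $\tau$, different blocks are independent, and each single site $(a_e,b_e)$ has exactly its law under $\mathsf Q$.

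\medskip
\noindent{\bf Section B: the low-degree bound.}
Under $\mathsf Q$, the functions
\[
1,\qquad f_1=a,\qquad f_2=\frac{b-\rho a}{\sqrt{1-\rho^2}},\qquad f_3=\frac{ab-\rho}{\sqrt{1-\rho^2}}
\]
form an orthonormal basis for one site $(a,b)$. Let $F$ be a graph on a subset of $[n]$, without isolated vertices, whose edges carry labels in $\{1,2,3\}$. Let $f_F$ be the corresponding product of basis functions. A polynomial of degree at most $D$ is a linear combination of those $f_F$ with at most $D$ edges. By Cauchy--Schwarz, it suffices to prove that
\begin{equation}\label{eq:goal}
\sum_{F:\,1\le|E(F)|\le D}(\e_{\mathsf P}f_F)^2\to0\qquad\text{for }D=n^{\epsilon/13}.
\end{equation}

Given $\tau$ and $x$, the sites are independent. The conditional means of $f_1$ and $f_2$ at $e$ are linear in $(x_e,x_{\tau(e)})$ and are $O(\sqrt\theta)$. The conditional mean of $f_3$ is even in $x$ and is $O(\theta)$. In blocks of size at most $2$, these bounds hold with $\rho$ in place of $\theta$. Also, $\e[f_F\mid\tau]=0$ if some block contains exactly one edge of $F$.

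Fix $F$ with $v$ vertices and $l$ edges. Condition on $\mathcal M$, and on which of its pairs inside $V(F)$ are active. Call a vertex of $F$ \emph{lone} if its partner is outside $V(F)$. The lone vertices are still active independently with probability $\kappa$.

If $w$ is lone, the only other edge of $F$ that can share a block with $\{w,i\}$ is $\{w,i'\}$. So the conditional mean of $f_F$ vanishes unless the neighborhood of each lone vertex is a union of active pairs inside $V(F)$. In that case it is a product of one factor for each lone vertex and one factor for the remaining edges.

Suppose the lone vertex $w$ is adjacent to $q$ active pairs. We claim that its factor is at most $C^q\kappa\theta^{\max(q,2)}$ in absolute value, where $C$ denotes an absolute constant. For $q\ge2$, averaging over whether $w$ is active gives the bound $C^q(\rho^q+\kappa\theta^q)$, and $\rho^q\le\kappa\theta^q$. For $q=1$, let $e=\{w,i\}$ and $f=\{w,i'\}$. There are three cases.
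\begin{itemize}
\item If both labels are $3$, the factor is $O(\rho^2+\kappa\theta^2)=O(\kappa\theta^2)$.
\item If exactly one label is $3$, the factor vanishes by the symmetry $x\mapsto-x$.
\item If neither label is $3$, the factor is a linear combination of the expected products of one of $x_e,x_{\tau(e)}$ with one of $x_f,x_{\tau(f)}$. Each such product has mean $\rho$ when $w$ is inactive, and mean $\rho-\theta$ when $w$ is active, by \eqref{eq:cov}. The average is $\rho-\kappa\theta=0$.
\end{itemize}
This proves the claim. By \eqref{eq:scales}, the factor of $w$ is thus at most $n^{-1/2}(Cn^{-\epsilon/4})^{2q}$, where $2q$ is the degree of $w$. Each remaining edge contributes at most $C\sqrt\theta\le Cn^{-\epsilon/4}$. If $\mathcal M$ has $j$ pairs inside $V(F)$, it follows that
\[
\big|\e[f_F\mid\mathcal M]\big|\le n^{-(v-2j)/2}\,(Cn^{-\epsilon/4})^l .
\]

There are at most $v^v$ partial matchings of $V(F)$. A given one with $j$ pairs is contained in $\mathcal M$ with probability at most $(2/n)^j$. Therefore
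\[
|\e_{\mathsf P}f_F|\le(2v)^v\,n^{-v/2}\,(Cn^{-\epsilon/4})^l .
\]
There are at most $n^v(3v^2)^l$ labeled graphs $F$ with $v$ vertices and $l$ edges, and $v\le2l\le2D$. Hence the sum in \eqref{eq:goal} is at most
\[
\sum_{l\ge1}2l\,\big(CD^6n^{-\epsilon/2}\big)^l=O(n^{-\epsilon/26}).
\]
This proves part (b). \qed

\end{document}
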